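# Simplification of Generalized Conjugate-Gradient Algorithms for a Normal Operator and a Single Initial Residual

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The theorems of Faber and Manteuffel and of Joubert and Young describe the matrices for which ORTHODIR, ORTHOMIN, and ORTHORES reduce to short recurrences for every initial residual. Here the recurrence is required for one residual only. The operator is bounded and normal, and the residual has infinite grade. Equivalently, the orthogonal polynomials of a planar measure with compact infinite support satisfy a recurrence of fixed length. Without any regularity assumption, it is shown that either the support is collinear or, after finitely many points are removed, its outer boundary is algebraic and has a Schwarz function analytic throughout the exterior. That boundary is an ellipse if the recurrence has three terms, or if the measure has a piecewise polynomial density off an algebraic curve. For measures on an arbitrary Jordan curve, explicit necessary and sufficient conditions are given for recurrences of every length.

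## 1. INTRODUCTION

We consider the iterative solution of

$$Au=b \tag{1.1}$$

by the generalized conjugate-gradient algorithms ORTHODIR, ORTHOMIN, and ORTHORES of Young and Jea [20]. Starting from $r^{(0)}=b-Au^{(0)}$, each constructs a basis of the Krylov space

$$K_n=\operatorname{span}\{r^{(0)},Ar^{(0)},\dots,A^{n-1}r^{(0)}\}.$$

An algorithm *simplifies* if each new basis vector can be formed from a fixed number of its immediate predecessors.

Faber and Manteuffel [8] determined when this happens for ORTHODIR, and Joubert and Young [12] did so for the other two algorithms. Apart from matrices whose minimal polynomial has small degree, the condition is

$$A^*=P(A),\qquad \deg P\le s, \tag{1.2}$$

where the adjoint is taken in the auxiliary inner product. When there are many eigenvalues, (1.2) places them on a line.

These theorems demand simplification for every $r^{(0)}$, up to the last step of the iteration. A computation involves one $r^{(0)}$, and usually stops long before the last step. To model this situation we let $A$ act on a Hilbert space and fix one residual of *infinite grade*, so that $\dim K_n=n$ for all $n$. Some hypothesis on $A$ is then needed, since any unreduced banded Hessenberg matrix has a short recurrence for its first coordinate vector. We assume that $A$ is bounded and normal. The question becomes:

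*Which compactly supported measures in the plane have orthogonal polynomials satisfying a recurrence of fixed length?*

The answer is no longer (1.2), because the Chebyshev polynomials are orthogonal on ellipses.

Earlier results concern particular kinds of measure. Duren [7] showed that a three-term recurrence for a regular weight on an analytic Jordan curve forces the curve to be an ellipse and restricts the weight; see also Lempert [15]. For area measure on a domain, Putinar and Stylianopoulos [17] characterized ellipses by three-term recurrences and related longer recurrences to the Dirichlet problem. Khavinson and Stylianopoulos [13] obtained the ellipse for area measure and any length when the boundary is $C^2$. Stylianopoulos [19] allowed piecewise analytic boundaries without cusps. Baratchart, Saff, and Stylianopoulos [3] treated weights on the circle and certain weights on the disk.

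Our results are stated in Section 2. In Sections 3 and 4 we derive a substitute for (1.2) that holds for every noncollinear measure with compact infinite support and a recurrence of fixed length. In Section 5 we deduce that a three-term recurrence for such a measure forces an elliptic outer boundary, apart from finitely many points. In Section 6 we obtain the same conclusion for any length, provided the measure has a piecewise polynomial density off an algebraic curve. In Section 7 we find all measures on Jordan curves that have a recurrence of given length, with no smoothness assumed of the curve or the measure. Section 8 contains applications, including one to finite matrices. Appendix A gives long recurrences for measures with unbounded support.

One case is not settled. For recurrences of more than three terms and completely general measures, we obtain an algebraic outer boundary of a special kind, but we do not prove that it is an ellipse.

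## 2. SIMPLIFICATION FOR ONE RESIDUAL

Let $\|r^{(0)}\|=1$, and let $\mu$ be the spectral measure of $A$ for $r^{(0)}$, so that

$$\bigl(f(A)r^{(0)},g(A)r^{(0)}\bigr)=\int \overline{f}\,g\,d\mu$$

for polynomials $f$ and $g$. The support $X$ of $\mu$ is compact and infinite. Let $p_0,p_1,\dots$ be the orthonormal polynomials with positive leading coefficients, and put

$$h_{kn}=\int\overline{p_k}\,z\,p_n\,d\mu,\qquad a_n=h_{n+1,n}>0 .$$

For $s\ge1$ we write $\mu\in\mathrm R(s)$ if

$$h_{kn}=0\qquad\text{for }k<n-s. \tag{2.1}$$

Thus $\mathrm R(1)$ means a three-term recurrence. The class $\mathrm R(s)$ is preserved by the maps $z\mapsto\alpha z+\beta$, $\alpha\ne0$, and contains every measure on a line.

Suppose the auxiliary operator $Z$ of [12] is Hermitian and positive definite. Absorb it into the inner product, in which $A$ is assumed normal. If $A$ is also definite, the residual $r^{(n)}$ is a nonzero multiple of $p_n(A)r^{(0)}$. The conditions of [12] for ORTHOMIN$(s)$ and ORTHORES$(s)$ to agree with the untruncated algorithms both say that $Ar^{(n)}\perp K_{n-s}$, and this is (2.1). For ORTHODIR$(s+1)$ we obtain (2.1) in the same way when $H=ZA$ is Hermitian and positive definite and supplies the inner product.

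**THEOREM 2.1.** *Let $\mu\in\mathrm R(s)$ have compact infinite support $X$, not contained in a line. Then there is a nonempty compact set $\Omega$, equal to the closure of its interior and having connected complement, such that:*

1. *$\partial\Omega\subset X$, and $X\setminus\Omega$ is finite.*
2. *There is a function $S$, analytic in $\mathbb C\setminus\Omega$ and continuous up to the boundary, with*
$$S(z)=\bar z\ \text{ on }\partial\Omega,\qquad S(z)=O(|z|^s)\ \text{ as }z\to\infty. \tag{2.2}$$
3. *There is an irreducible polynomial $F(z,\zeta)$ with $F(z,\bar z)=0$ on $\partial\Omega$. The complex curve $F=0$ has at most two points at infinity.*

Condition (2.2) replaces (1.2): the polynomial $P$ becomes the Schwarz function $S$, which need be analytic only outside $\Omega$.

We call $\mu$ *piecewise polynomial* if there is a real algebraic curve such that, on each of the finitely many components of its complement, $\mu$ has a polynomial density with respect to area. The densities may be zero, and $\mu$ is arbitrary on the curve. Circles count as ellipses.

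**THEOREM 2.2.** *Under the hypotheses of Theorem 2.1, suppose that $s=1$ or that $\mu$ is piecewise polynomial. Then $\partial\Omega$ is an ellipse, and $h_{n,n+k}\to0$ as $n\to\infty$ for each $k\ge2$.*

For $0<t<1$ and $|\xi_1|,|\xi_2|<1$, define

$$\Psi(w)=\prod_{k=0}^{\infty}\frac{1-t^{2k+1}w^2}{\prod_{j=1}^2(1-t^{2k}\bar\xi_jw)(1-t^{2k+1}\xi_jw)} . \tag{2.3}$$

This product has the form of a factor of the Askey–Wilson weight [2].

**THEOREM 2.3.** *Let $\mu$ have infinite support contained in a Jordan curve $\Gamma$. Then $\mu\in\mathrm R(s)$ if and only if, after a change of variable $z\mapsto\alpha z+\beta$, one of the following holds, where $w=e^{i\theta}$ and $c>0$:*

1. *The support is real.*
2. *$\Gamma$ is the unit circle and $d\mu=c\,|Q(w)|^{-2}d\theta$, where $Q$ is a polynomial of degree at most $s+1$ with no zeros on $\Gamma$.*
3. *$\Gamma$ is the ellipse $z=w+t/w$, $0<t<1$, and $d\mu=c\,|\Psi(w)|^2d\theta$ for some $|\xi_1|,|\xi_2|<1$.*

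*In cases 1 and 3 we have $\mu\in\mathrm R(1)$.*

The circle case is known [3], and the case $s=1$ with analytic data is the subject of [7].

## 3. A LIMITING FORM OF THE FABER–MANTEUFFEL CONDITION

In Sections 3–6 the hypotheses of Theorem 2.1 are in force. Put $M=\max_X|z|$. Let $T$ be multiplication by $z$ on the closure $\mathcal H$ of the polynomials in $L^2(\mu)$. Its matrix is $(h_{kn})$, and $T^*f$ is the projection of $\bar zf$ on $\mathcal H$. Hence $D=T^*T-TT^*\ge0$.

Write $\bar p$ for the polynomial whose coefficients are conjugate to those of $p$, and set

$$E_n(z,\zeta)=z\,\bar p_n(\zeta)-\sum_{k\le n+s}h_{nk}\,\bar p_k(\zeta).$$

By (2.1), $E_n(z,\bar z)$ is the conjugate of $\bar zp_n-T^*p_n$. Therefore

$$\int f(z)E_n(z,\bar z)\,d\mu=0\qquad\text{for all }f\in\mathcal H. \tag{3.1}$$

**LEMMA 3.1.** *The operator $D$ is nonzero and of trace class. There is a $\delta>0$ with $\delta\le a_n\le M$ for all $n$.*

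*Proof.* We have $(p_n,Dp_n)=\|E_n\|^2$, the norm being that of $L^2(\mu)$. Summation gives

$$\sum_{n\le N}\|E_n\|^2=a_N^2-\sum_{n\le N<k}|h_{nk}|^2\le a_N^2\le M^2 .$$

It remains to show that $\delta=\|E_0\|$ is positive. Otherwise $\bar z=q(z)$ on $X$, where $q=T^*p_0$ is a polynomial. If $\deg q\le1$, then $X$ lies in a line. If $\deg q\ge2$, then $X$ lies in the finite zero set of $\bar q(q(z))-z$. Both cases are excluded. ∎

Every sequence of integers tending to infinity has a subsequence $N_i$ along which

$$h_{N_i+k,\,N_i+n}\to J_{kn}\qquad\text{for all }k,n\in\mathbb Z .$$

Following [14], we call $J$ a *right limit*. It has one subdiagonal, with entries in $[\delta,M]$, and at most $s$ superdiagonals. Since $D$ is compact and $T$ is banded, $J^*J=JJ^*$.

The next lemma uses the classical argument for commuting differential operators [4]. A *formal series* will mean an expression $\sum_{j\le \ell}c_jz^j$, and $\operatorname{res}$ will denote its coefficient $c_{-1}$.

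**LEMMA 3.2.** *There is a formal series $S$ of degree $d\le s$ such that $J^*=S(J)$. Moreover, $F(z,S(z))=0$ for some irreducible polynomial $F$.*

*Proof.* Say that a doubly infinite matrix $B$ has *order at most $\ell$* if $B_{kn}=0$ for $k-n>\ell$. Matrices of finite order form an algebra, because each entry of a product is a finite sum. A series whose terms have orders tending to $-\infty$ also has a finite sum in each entry.

The matrix $J$ is an invertible weighted shift times $I+N$, where $N$ has negative order. The Neumann series therefore inverts $J$ in this algebra. For every integer $j$, the matrix $J^j$ has order $j$ and its leading diagonal has no zero entry. Thus $f\mapsto f(J)$ is an injective homomorphism on formal series, and it carries degree to order.

Let $B$ commute with $J$ and have order at most $\ell$. The entries $b_n=B_{n+\ell,n}$ satisfy

$$J_{n+\ell+1,n+\ell}\,b_n=b_{n+1}J_{n+1,n}.$$

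The solutions of this recurrence form a one-dimensional space. Subtracting a multiple of $J^\ell$ from $B$ therefore lowers the order. Repeating this step, we find that $B=f(J)$ for a formal series $f$. In particular $J^*=S(J)$, with $\deg S\le s$.

Now let $G(z,\zeta)$ have degree at most $L$ in each variable. The matrix $G(J,J^*)$ has at most $L(s+1)$ diagonals on each side of the main diagonal. If $G(z,S)\ne0$, its degree consequently lies between $-L(s+1)$ and $L(s+1)$. So $2L(s+1)+1$ linear conditions on the $(L+1)^2$ coefficients of $G$ force $G(z,S)=0$. For $L>2s$ there is a nonzero solution, and one of its irreducible factors serves as $F$. ∎

For $G=\sum c_{kj}z^k\zeta^j$, put $G(T,T^*)=\sum c_{kj}T^{*j}T^k$. Its commutator with $T$ is of trace class by Lemma 3.1.

**LEMMA 3.3.** *For every polynomial $G$,*

$$\operatorname{tr}\,[G(T,T^*),T]=\operatorname{res}G(z,S(z)).$$

*Proof.* For a banded matrix $B$, cancellation gives

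$$\sum_{n\le N}(BT-TB)_{nn}=\sum_{n\le N<k}(B_{nk}h_{kn}-h_{nk}B_{kn}). \tag{3.2}$$

Take $B=G(T,T^*)$ and $N=N_i\to\infty$. The trace equals $\Theta(G(J,J^*))$, where

$$\Theta(C)=\sum_{n\le0<k}(C_{nk}J_{kn}-J_{nk}C_{kn}).$$

The functional $\Theta$ involves only finitely many entries of $C$, so it suffices to evaluate it on powers of $J$.

For $j\ge0$ we have $\Theta(J^j)=0$, by (3.2) with $B=T^j$. For $j\le-2$ every term vanishes. Finally,

$$\Theta(J^{-1})=(J^{-1})_{01}J_{10}=1 .$$

Hence $\Theta(f(J))=\operatorname{res}f$. ∎

## 4. THE OUTER BOUNDARY

We use the following result from the theory of principal functions, due to Helton and Howe [11] and Carey and Pincus [5]; see also [16, Chapter X]. A hyponormal operator is *pure* if it has no normal direct summand. We write $\bar\partial=\partial/\partial\bar z$.

**THEOREM 4.1.** *Let $T'$ be a pure hyponormal operator with trace-class self-commutator. There is a nonnegative integrable function $g$, whose essential support is the spectrum of $T'$, such that*

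$$\operatorname{tr}\,[G(T',T'^*),T']=\frac1\pi\int\bar\partial G(z,\bar z)\,g\,dx\,dy$$

*for every polynomial $G$.*

Decompose $T$ into a normal part and a pure part $T'$. The latter is nonzero because $D\ne0$. Let $g$ be its principal function and let $\Omega=\operatorname{supp}g$. The normal part contributes nothing to commutators, so Lemma 3.3 gives

$$\frac1\pi\int\bar\partial G(z,\bar z)\,g\,dx\,dy=\operatorname{res}G(z,S(z)). \tag{4.1}$$

Let $\mathcal C$ denote convolution with $1/(\pi z)$, so that $\bar\partial\mathcal Cf=f$. Let $q_j$ be the polynomial part of $S^j$, and define

$$\Phi_j=q_j+\mathcal C(j\bar z^{\,j-1}g)-\bar z^{\,j}g,\qquad j\ge0.$$

In the sense of distributions,

$$\Phi_0=1-g,\qquad \bar\partial\Phi_j=-\bar z^{\,j}\,\bar\partial g. \tag{4.2}$$

Expand the Cauchy kernel at infinity and apply (4.1) to $G=z^k\zeta^j$. This shows that the series $S$ converges for large $|z|$, and that

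$$\Phi_j(z)=S(z)^j\qquad\text{for large }|z|. \tag{4.3}$$

Next apply (4.1) to multiples of $F$. The compactly supported distribution $F(z,\bar z)\bar\partial g$ annihilates every polynomial in $z$ and $\bar z$. Hence

$$F(z,\bar z)\,\bar\partial g=0. \tag{4.4}$$

Since $g$ is real, it is locally constant off the set $\{F(z,\bar z)=0\}$, which has zero area. Thus $\Omega$ is the closure of its interior. That zero set is infinite, because $g$ is nonzero and compactly supported. By Bézout's theorem, $F(z,\zeta)$ is then proportional to $\bar F(\zeta,z)$.

Let $\mathcal R$ be the compact Riemann surface of $F$, and let $m$ be the degree of $F$ in $\zeta$. The map $(z,\zeta)\mapsto(\bar\zeta,\bar z)$ induces an antiholomorphic involution $\iota$ of $\mathcal R$, with fixed set $\mathcal R_0$. Recall that $\mathcal R\setminus\mathcal R_0$ has at most two components. If there are two, $\iota$ interchanges them and each has boundary $\mathcal R_0$. This is the usual setting for quadrature domains [1, 10].

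Let $P_\infty$ be the point at infinity on the sheet $\zeta=S(z)$. It is a simple pole of $z$.

**LEMMA 4.2.** *The complement of $\Omega$ is connected. The function $q_1+\mathcal Cg$ is continuous, continues $S$ analytically to $\mathbb C\setminus\Omega$, and equals $\bar z$ on $\partial\Omega$. The functions $z$ and $\zeta$ have no poles on $\mathcal R$ outside $\{P_\infty,\iota P_\infty\}$.*

*Proof.* If $m=1$, then $F$ has degree one in each variable, and its real zero set is a line or a circle. A line is impossible, since $g$ is nonzero and compactly supported. So $\Omega$ is a disk, $g$ is constant on it, and $S(z)=\bar c+\rho^2/(z-c)$, where $c$ and $\rho$ are its center and radius. All the assertions follow. Assume from now on that $m\ge2$.

(1) *A function on $\mathcal R$.* Delete the points lying over infinity and over the zeros of the discriminant and leading coefficient of $F(z,\cdot)$. At a remaining point $P=(z,\zeta)$, form the Lagrange polynomial

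$$\sum_{j<m}\lambda_j(P)v^j=\frac{F(z,v)}{(v-\zeta)F_\zeta(z,\zeta)},$$

and put $\chi(P)=\sum_{j<m}\lambda_j(P)\Phi_j(z)$. The $\lambda_j$ are holomorphic. Off $\mathcal R_0$ we have $\zeta\ne\bar z$, so (4.2) and (4.4) give

$$\bar\partial\chi=-\frac{F(z,\bar z)}{(\bar z-\zeta)F_\zeta(z,\zeta)}\,\bar\partial g=0 .$$

Thus $\chi$ is holomorphic off $\mathcal R_0$ and the deleted points.

By (4.3), for large $|z|$ we have $\chi=1$ on the sheet $\zeta=S(z)$ and $\chi=0$ on the other sheets. Therefore $\mathcal R\setminus\mathcal R_0$ has two components $\mathcal R_+$ and $\mathcal R_-$, with $\chi=1$ on the first and $\chi=0$ on the second. Moreover $P_\infty\in\mathcal R_+$.

(2) *Counting sheets.* The interpolation identities give, for almost every $z$,

$$\sum_{P\text{ over }z}\chi(P)=1-g(z),\qquad \sum_{P\text{ over }z}\chi(P)\zeta(P)=\Phi_1(z). \tag{4.5}$$

Since $g\ge0$, almost every $z$ has at most one preimage in $\mathcal R_+$. By the open mapping theorem, $z$ is injective on $\mathcal R_+$. Its image $U$ is a domain on the sphere containing infinity.

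By (4.5), $g=0$ almost everywhere on $U$ and $g=1$ almost everywhere off $U$. Hence $U\setminus\{\infty\}$ is a dense connected subset of $\mathbb C\setminus\Omega$, which is therefore connected.

(3) *Poles and boundary values.* Since $g$ is bounded, $q_1+\mathcal Cg$ is continuous. It is analytic off $\Omega$, and by (4.5) it equals $\zeta\circ z^{-1}$ on $U\setminus\{\infty\}$. So the only possible pole of $z$ or $\zeta$ in $\mathcal R_+$ is $P_\infty$.

A pole of $z$ on $\mathcal R_0$ would contradict injectivity, because all large values are already taken near $P_\infty$. Applying $\iota$ gives the assertion about poles.

Finally, a point $z_0\in\partial\Omega$ lies in $\overline U\setminus U$. It is therefore the image of a point of $\mathcal R_0$, where $\zeta=\bar z_0$. Continuity gives $(q_1+\mathcal Cg)(z_0)=\bar z_0$. ∎

**LEMMA 4.3.** *We have $\partial\Omega\subset X$, and $X\setminus\Omega$ is finite.*

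*Proof.* If $f$ belongs to the normal summand of $T$, then $\|T^*f\|=\|Tf\|=\|\bar zf\|$, so $T^*f=\bar zf$. This summand therefore reduces multiplication by $z$ on $L^2(\mu)$. It equals $L^2(\mu|_\Delta)$ for a Borel set $\Delta$.

By (3.1), every $E_n(z,\bar z)$ vanishes on the support of $\mu|_\Delta$. With $q=T^*p_0$, it follows that the polynomials $qp_n-T^*p_n$ vanish there. If this support were infinite, we would have $T^*=q(T)$ and hence $D=0$. So it is finite.

Put $\mu'=\mu|_{\mathbb C\setminus\Delta}$. The pure part $T'$ is multiplication by $z$ on the closure of the polynomials in $L^2(\mu')$. Its spectrum $\Omega$ contains $\operatorname{supp}\mu'$ and is disjoint from the unbounded component of the complement of that support [6]. Since $\mathbb C\setminus\Omega$ is connected, it is that component. Hence $\partial\Omega\subset\operatorname{supp}\mu'$. ∎

Lemmas 4.2 and 4.3 prove Theorem 2.1. We also need the following consequence.

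**LEMMA 4.4.** *The series $S$, and hence $d$, is the same for every right limit. For $k>d$ we have $h_{n,n+k}\to0$. If $d\ge1$, then $\liminf_n|h_{n,n+d}|>0$.*

*Proof.* The polynomial $q_1$ equals $\bar z-\mathcal Cg$ on the infinite set $\partial\Omega$. Thus $g$ determines $S$. If $c_d$ is its leading coefficient, the identity $J^*=S(J)$ gives $J_{0k}=0$ for $k>d$. When $d\ge1$ it also gives $|J_{0d}|\ge|c_d|\delta^d$. These statements hold for every right limit. ∎

## 5. THE CASE $d\le1$

**THEOREM 5.1.** *If $d\le1$, then $\partial\Omega$ is an ellipse.*

*Proof.* Write $S(z)=\alpha z+\beta+O(1/z)$. On $\mathcal R$ consider

$$f_1=\zeta-\alpha z-\beta,\qquad f_2=z-\bar\alpha\zeta-\bar\beta=\overline{f_1\circ\iota}.$$

At $P_\infty$, the function $f_1$ vanishes and $f_2$ has at most a simple pole. At $\iota P_\infty$ their roles are reversed. By Lemma 4.2, $f_1f_2$ has no poles, so it is constant. Thus $|\bar z-\alpha z-\beta|$ is constant on $\partial\Omega$.

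If $|\alpha|=1$, this would place $\partial\Omega$ in at most two parallel lines, which is impossible for a compact set with interior. Hence $z\mapsto\bar z-\alpha z-\beta$ is an invertible real affine map, and $\partial\Omega$ is contained in an ellipse. Since $\partial\Omega$ separates the plane, it is the whole ellipse. ∎

Because $d\le s$, this proves Theorem 2.2 for $s=1$.

For $s\ge2$, condition (2.2) admits other shapes, such as the regions bounded by the curves $z=w+tw^{-s}$, $|w|=1$, with $0<t<1/s$. A further argument is needed to exclude them.

## 6. PIECEWISE POLYNOMIAL MEASURES

We compare two rates of growth at infinity. The boundary curve has a branch of size $|z|^d$, whereas the recurrence permits only $|z|^{1/d}$. A comparison of orders at infinity also underlies the treatment of area measure in [13].

For a linear functional $\Lambda$ on $\mathbb C[\zeta]$, define its *radius* by

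$$\varrho(\Lambda)=\limsup_{n\to\infty}|\Lambda(\zeta^n)|^{1/n}.$$

**LEMMA 6.1.** *Suppose $d\ge1$. There is a constant $C$ with the following property. If $|z_0|\ge1$, if $\varrho(\Lambda)<\infty$, and if $\Lambda(E_n(z_0,\cdot))=0$ for all $n$, then*

$$\varrho(\Lambda)\le C|z_0|^{1/d}.$$

*Proof.* Put $y_n=\Lambda(\bar p_n)$, so that $z_0y_n=\sum_kh_{nk}y_k$. By Lemma 4.4 there are $\gamma>0$ and $\varepsilon_n\to0$, independent of $z_0$ and $\Lambda$, such that for large $n$

$$\gamma|y_n|\le|z_0||y_{n-d}|+M\sum_{i=1}^{d+1}|y_{n-i}|+\varepsilon_n\sum_{i=1}^{s}|y_{n+i}|. \tag{6.1}$$

Choose $C_0\ge1$ with $C_0^{-d}+M(d+1)/C_0\le\gamma/2$, and put $R_0=C_0|z_0|^{1/d}$.

The zeros of $p_n$ are eigenvalues of a finite section of $T$, so they have modulus at most $M$. Its leading coefficient is $(a_0\cdots a_{n-1})^{-1}\le\delta^{-n}$. Since $\Lambda$ has finite radius, it follows that $y_n=o(R_1^n)$ for some $R_1\ge R_0$.

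For $\eta>0$ put $W_n=R_0^n+\eta R_1^n$ and $Y=\max_n|y_n|/W_n$. We have

$$W_{n-i}\le R_0^{-i}W_n,\qquad W_{n+i}\le R_1^iW_n .$$

Hence (6.1) gives $|y_n|\le\frac34YW_n$ for $n\ge n_0$, where $n_0$ is independent of $\eta$. Therefore $Y\le\max_{n<n_0}|y_n|$. Letting $\eta\to0$, we obtain $y_n=O(R_0^n)$.

The coefficients of $\zeta^n$ in the basis $\bar p_0,\dots,\bar p_n$ have modulus at most $M^n$. Thus $\varrho(\Lambda)\le MR_0$. ∎

**THEOREM 6.2.** *If $\mu$ is piecewise polynomial, then $d\le1$.*

*Proof.* Suppose $d\ge2$.

(1) *A module of annihilating polynomials.* For large $k$, the compactly supported distribution $\nu=\bar\partial^k\mu$ is supported on an algebraic curve. It has finite order, so it is annihilated by a power of the equation of that curve. Thus

$$F_1(z,\bar z)\,\nu=0$$

for some nonzero polynomial $F_1$. Write $F_1=F^rF_2$, where $r\ge0$ and $F$ does not divide $F_2$.

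Let $\mathcal N$ be the $\mathbb C[z]$-module of polynomials $G(z,\zeta)$ such that

$$\langle\nu,\,f(z)G(z,\bar z)\rangle=0\qquad\text{for all }f\in\mathbb C[z].$$

It contains all multiples of $F_1$. By (3.1), it also contains every $G$ with $\partial_\zeta^kG=E_n$ for some $n$. Let $V$ be its span over the field $\mathbb C(z)$.

(2) *Claim: $V$ contains every multiple of $F_2$.* Let $\Lambda$ be a $\mathbb C(z)$-linear functional on $\mathbb C(z)[\zeta]$ that vanishes on $V$. It suffices to show that $\Lambda$ vanishes on the multiples of $F_2$.

Put $\ell_n(z)=\Lambda(\zeta^n)$ and

$$Q(z,\zeta)=\sum_{n\ge0}\ell_n(z)\zeta^{-n-1}.$$

For a polynomial $G$, the coefficient of $\zeta^{-j-1}$ in $GQ$ is $\Lambda(\zeta^jG)$. Hence $F_1Q$ is a polynomial in $\zeta$. So $Q$ is rational, and the poles of all the $\ell_n$ lie in one finite set.

For large $|z_0|$ define a functional on $\mathbb C[\zeta]$ by

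$$\Lambda_0(\zeta^n)=\frac{n!}{(n+k)!}\,\ell_{n+k}(z_0).$$

This functional integrates $k$ times and then applies $\Lambda$ at $z_0$, so it annihilates every $E_n(z_0,\cdot)$. Its radius is finite and equals the largest modulus of a pole of $Q(z_0,\cdot)$, or zero if there is none. By Lemma 6.1, all these poles have modulus at most $C|z_0|^{1/d}$.

Suppose $F$ divides the reduced denominator of $Q$. The numerator has only finitely many zeros on the curve $F=0$. Hence $S(z_0)$ is a pole of $Q(z_0,\cdot)$ for all large $z_0$. But $|S(z_0)|\sim|c_d||z_0|^d$ with $d\ge2$, which contradicts the bound just found.

The reduced denominator therefore divides $F_2$ in $\mathbb C(z)[\zeta]$. Thus $F_2Q$ is a polynomial in $\zeta$, and the claim follows.

(3) *Clearing denominators.* By Lemma 4.2 and $d\ge1$, every pole of $\zeta$ on $\mathcal R$ is a pole of $z$. The elementary symmetric functions of the branches of $\zeta$ are therefore polynomials in $z$, and we may take $F$ monic in $\zeta$.

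By the claim there is a nonzero $f\in\mathbb C[z]$ with $fF_2\zeta^j\in\mathcal N$ for $0\le j<rm$. Division by $F^r$ shows that $fF_2G\in\mathcal N$ for every polynomial $G$. Hence

$$f(z)F_2(z,\bar z)\,\nu=0 .$$

(4) *The contradiction.* By Bézout's theorem, $f(z)F_2(z,\bar z)$ has only finitely many zeros on $\partial\Omega$. So $\bar\partial^k\mu=0$ on a disk centered at some point of $\partial\Omega$. On that disk $\mu$ has a polyanalytic, and hence real-analytic, density. By Lemma 4.3 this density vanishes on a nonempty open subset, so it vanishes on the disk. This contradicts $\partial\Omega\subset X$. ∎

Theorems 5.1 and 6.2, together with Lemma 4.4, complete the proof of Theorem 2.2.

## 7. CHARACTERIZATION OF $\mathrm R(s)$ ON JORDAN CURVES

We now prove Theorem 2.3. Collinear measures belong to $\mathrm R(1)$, so assume that the support is not collinear.

If $\mu\in\mathrm R(s)$, Theorem 2.1 gives $\partial\Omega\subset\Gamma$. No proper closed subset of a Jordan curve separates the plane. Hence $\Gamma=\partial\Omega$, and $\Gamma$ lies in an algebraic curve. The measure is then piecewise polynomial, with zero densities. By Theorem 2.2, $\Gamma$ is an ellipse. It remains to classify the measures on

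$$z=w+t/w,\qquad |w|=1,\quad 0\le t<1 .$$

Let $t=0$. Szegő's recurrence for the monic polynomials is $zP_n=P_{n+1}+\bar\alpha_nP_n^*$, and $\int P_n^*d\mu=\|P_n\|^2$. Thus $h_{0n}=0$ exactly when $\alpha_n=0$, and in that case $zP_n=P_{n+1}$. So (2.1) is equivalent to $\alpha_n=0$ for $n>s$. By the Bernstein–Szegő theorem [18], this is equivalent to case 2.

From now on let $0<t<1$. On the ellipse, $\bar z$ equals $\zeta=tw+1/w$. The functions $z$ and $\zeta$ generate the algebra $\mathcal L=\mathbb C[w,w^{-1}]$, which is a free $\mathbb C[z]$-module with basis $1,w$. The *height* of a Laurent polynomial is the largest modulus of an exponent occurring in it. Put

$$\mathcal N=\Bigl\{B\in\mathcal L:\int f(z)B\,d\mu=0\text{ for all }f\in\mathbb C[z]\Bigr\}.$$

If $\bar f(\zeta)\in\mathcal N$, then $\int|f|^2d\mu=0$. Hence

$$\mathcal N\cap\mathbb C[\zeta]=0 . \tag{7.1}$$

**LEMMA 7.1.** *If $\mu\in\mathrm R(s)$, then $\mathcal N$ contains a nonzero element of height at most one. Conversely, the existence of such an element implies $\mu\in\mathrm R(1)$.*

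*Proof.* Let $\mu\in\mathrm R(s)$. Then $\mathcal N$ contains the $E_n$ and is nonzero. If it had rank two, it would contain $f(z)\mathcal L$ for some $f\ne0$, and we would have $\int|f|^2d\mu=0$. So $\mathcal N=\mathbb C[z]B$ for some $B$.

The relations $E_n\in\mathcal N$ show that $\mathbb C[\zeta]+\mathcal N$ is invariant under multiplication by $z$. Therefore

$$\mathcal L=\mathbb C[\zeta]+\mathbb C[z]B .$$

Suppose $B$ has height $e\ge1$, and let $\beta_\pm$ be its coefficients of $w^{\pm e}$. The coefficients of $(w^n,w^{-n})$ in $\zeta^n$ and in $z^{n-e}B$ are

$$(t^n,1)\qquad\text{and}\qquad(\beta_+,\,t^{n-e}\beta_-).$$

These pairs are independent for all large $n$. Hence, for large $n$, every element of height at most $n$ has the form $f_1(\zeta)+f_2(z)B$ with $\deg f_1\le n$ and $\deg f_2\le n-e$. Counting dimensions gives $2n+1\le2n+2-e$, so $e\le1$.

Conversely, let $B\in\mathcal N$ be nonzero and of height at most one. By (7.1), the functions

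$$1,\zeta,\dots,\zeta^n,\qquad B,zB,\dots,z^{n-1}B$$

are independent. They therefore span the Laurent polynomials of height at most $n$. In particular $z\bar p_k(\zeta)$ is congruent modulo $\mathcal N$ to a polynomial in $\zeta$ of degree at most $k+1$. Multiplying by $p_n$ and integrating gives $h_{kn}=0$ for $n>k+1$. ∎

**LEMMA 7.2.** *The module $\mathcal N$ contains a nonzero element of height at most one if and only if $\mu$ is as in case 3 of Theorem 2.3.*

*Proof.* The function $\Psi$ is analytic and has no zeros on the closed unit disk. Put $\omega_0(w)=\Psi(w)\bar\Psi(1/w)$, which equals $|\Psi|^2$ on the circle. With

$$B_0(w)=(w-\xi_1)(w-\xi_2)/w,$$

cancellation in (2.3) gives

$$B_0(w)\omega_0(w)=(w-t/w)\,\Psi(w)\Psi(t/w). \tag{7.2}$$

The right side is analytic on $t\le|w|\le1$. It changes sign under $w\mapsto t/w$, while $z$ is unchanged. Hence $f(z)B_0\omega_0$ has constant Laurent coefficient zero for every polynomial $f$. Thus $B_0\in\mathcal N$ in case 3.

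Conversely, let $0\ne B=\beta_+w+\beta_0+\beta_-/w\in\mathcal N$.

(1) *Regularity.* Put $c_n=\int w^nB\,d\mu$. Since $w^n+t^nw^{-n}$ is a polynomial in $z$,

$$c_n=-t^nc_{-n}. \tag{7.3}$$

In particular $c_n=O(t^n)$ as $n\to+\infty$. Let $C(v)=\sum_{n\ge0}v^n\int w^nd\mu$. For $n\ge1$, the coefficient of $v^{n+1}$ in $(\beta_++\beta_0v+\beta_-v^2)C(v)$ is $c_n$. So $C$ is meromorphic in $|v|<1/t$.

The function $2C-1$ is the Herglotz transform of the reflection of $\mu$. Its poles on the circle are therefore simple and come from atoms. After these are subtracted, it is analytic across the circle. Hence $\mu$ consists of finitely many atoms and a part $\omega\,d\theta/2\pi$, where $\omega\not\equiv0$ is analytic near the circle. Since $c_n\to0$, atoms can occur only at zeros of $B$.

Put $\varphi=B\omega=\sum c_{-n}w^n$. By (7.3), $\varphi$ is analytic on $t\le|w|\le1$ and satisfies $\varphi(t/w)=-\varphi(w)$. In particular it vanishes at $\pm\sqrt t$.

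(2) *The zeros of $B$.* Let $\kappa$ denote winding number on $|w|=\rho$, where $\rho<1$ is close to one.

The winding number of $\varphi$ on $|w|=t/\rho$ is $-\kappa(\varphi)$. So $\varphi$ has $2\kappa(\varphi)$ zeros between these circles, and $\kappa(\varphi)\ge1$.

Since $\omega$ is real on the unit circle, its winding number on $|w|=1/\rho$ is $-\kappa(\omega)$. It has $-2\kappa(\omega)$ zeros in $\rho<|w|<1/\rho$, so $\kappa(\omega)\le0$.

It follows that $\kappa(B)\ge1$. Thus $wB$ is a quadratic with both zeros in the open unit disk. After scaling, $B=B_0$ for suitable $\xi_1,\xi_2$, and there are no atoms.

(3) *Uniqueness.* The only zeros of (7.2) in the closed annulus are simple zeros at $\pm\sqrt t$. Therefore $\varphi/(B_0\omega_0)$ is analytic there and invariant under $w\mapsto t/w$. It equals the real function $\omega/\omega_0$ on $|w|=1$, so it is real on both boundary circles. It is consequently constant. ∎

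Lemmas 7.1 and 7.2 complete the proof of Theorem 2.3.

## 8. SPECIAL CASES

If $X$ has no isolated points, the set $\Omega$ of Theorem 2.1 is $X$ with its holes filled in.

### Polygons and Related Regions

Suppose $X$ is not collinear and has no isolated points. If $\mu\in\mathrm R(s)$, the outer boundary cannot contain a line segment, since the irreducible polynomial $F$ would then be linear. For the same reason, if it contains an elliptic arc, it is the whole ellipse. Thus no measure whose support is a solid polygon, a half disk, or a circular segment has a recurrence of fixed length.

### Weighted Bergman Polynomials

Let $\mu$ have a nonzero polynomial density on a bounded Jordan domain and vanish elsewhere. If $\mu\in\mathrm R(s)$, Theorem 2.1 shows that the boundary lies in an algebraic curve. So $\mu$ is piecewise polynomial, and by Theorem 2.2 the boundary is an ellipse. This extends the conclusion of [13, 19] to polynomial weights, with no assumption on the Jordan boundary.

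### Five-Point Difference Operators

Let $A$ act on $\ell^2(\mathbb Z^2)$ with symbol

$$c+\sum_{j=1}^2(\alpha_jw_j+\beta_j/w_j),\qquad|\alpha_j|\ne|\beta_j|,$$

and let $r^{(0)}\ne0$ have finite support. Then $X$ is the range of the symbol, and its outer boundary bounds the Minkowski sum of two solid ellipses. If these ellipses are not homothetic, then $\mu\notin\mathrm R(s)$ for every $s$.

Indeed, up to translation that boundary is parametrized by its normal vector $v$ as

$$\frac{M_1v}{\sqrt{v^TM_1v}}+\frac{M_2v}{\sqrt{v^TM_2v}},$$

where $M_1$ and $M_2$ are real positive definite matrices that are not proportional. The two quadratic forms have no common complex null direction. Continue the parametrization analytically to their zeros. It tends to infinity in the four distinct directions $x$ for which $x^TM_1^{-1}x=0$ or $x^TM_2^{-1}x=0$. Theorem 2.1 allows only two.

### Finite Matrices

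On a Jordan curve other than an ellipse, nearly exact truncation for one residual and a bounded number of steps already forces (1.2) to hold approximately on that residual.

**COROLLARY 8.1.** *Let $\Gamma$ be a Jordan curve that is not an ellipse, and let $s\ge1$ and $\varepsilon>0$. There is an integer $n_0=n_0(\Gamma,s,\varepsilon)$ with the following property. Let $A$ be a normal matrix of any order with spectrum in $\Gamma$, and let $r^{(0)}$ be a unit vector of grade greater than $n_0$. If*

$$|h_{kn}|\le1/n_0\qquad\text{for }k<n-s,\quad n\le n_0,$$

*then $\|A^*r^{(0)}-P(A)r^{(0)}\|<\varepsilon$ for some polynomial $P$ of degree at most $s$.*

*Proof.* Otherwise take counterexamples with $n_0\to\infty$ whose spectral measures converge weakly to a measure $\mu$ on $\Gamma$. Then

$$\|\bar z-P\|_{L^2(\mu)}\ge\varepsilon\qquad\text{whenever }\deg P\le s. \tag{8.1}$$

The coefficients $h_{kn}$ converge for all indices less than the number of points in the support of $\mu$.

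If the support is infinite, then $\mu\in\mathrm R(s)$. It is collinear by Theorem 2.3, contrary to (8.1). If the support has $N$ points, then $\bar z=\sum_{n<N}\overline{h_{0n}}\,p_n$ in $L^2(\mu)$, and $h_{0n}=0$ for $n>s$. This again contradicts (8.1). ∎

## APPENDIX A. LONG RECURRENCES WITH UNBOUNDED SUPPORT

The case left open in Section 1 concerns compact supports. Without compactness there are positive densities whose recurrences have arbitrary length and never shorten.

**THEOREM A.1.** *For every $s\ge2$ there is a positive, exponentially decreasing density on $\mathbb C$ whose monic orthogonal polynomials satisfy*

$$zP_n=P_{n+1}+(s+1)\,n(n-1)\cdots(n-s+1)\,P_{n-s}. \tag{A.1}$$

*Proof.* Put $k=s+1$. Define the Gould–Hopper polynomials [9] by

$$e^{\lambda z-\lambda^k}=\sum_{n\ge0}P_n(z)\frac{\lambda^n}{n!}.$$

Differentiation in $\lambda$ gives (A.1). Define a function $\psi$ through its Fourier transform:

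$$\int e^{\lambda z-\bar\lambda\bar z}\,\psi\,dx\,dy=\exp\bigl(\lambda^k+(-\bar\lambda)^k-|\lambda|^{2k}\bigr).$$

The right side is conjugated when $\lambda$ changes sign. So $\psi$ is real, and its integral is one. The exponent is a polynomial in $\operatorname{Re}\lambda$ and $\operatorname{Im}\lambda$ with leading part $-|\lambda|^{2k}$. Shifting contours in the inversion formula shows that $\psi$ decreases faster than every exponential. By analytic continuation,

$$\int e^{\lambda z+\sigma\bar z}\,\psi\,dx\,dy=\exp\bigl(\lambda^k+\sigma^k-(-\lambda\sigma)^k\bigr).$$

Let $\rho(z)=e^{-\eta|z|}$. For sufficiently small $\eta>0$,

$$|\psi*\rho-\rho|\le\rho\int|\psi|\,(e^{\eta|z|}-1)\,dx\,dy\le\rho/2 .$$

Thus $d\mu=(\psi*\rho)\,dx\,dy$ has a positive, exponentially decreasing density. Since $\rho$ is radial, the integral

$$\int e^{\lambda z-\lambda^k}\,e^{\sigma\bar z-\sigma^k}\,d\mu$$

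depends, for small $\lambda$ and $\sigma$, only on the product $\lambda\sigma$. Comparing coefficients gives $\int P_n\overline{P_j}\,d\mu=0$ for $n\ne j$. ∎
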